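# Decoupled Bandits: Paying Only for the Arms in Contention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decoupled bandit problem of Avner, Mannor and Shamir, the learner collects the reward of one arm in each round and observes the reward of a possibly different arm. Their main theorem bounds the regret by a statistic of their algorithm's own random trajectory, and it requires tuning and an oblivious adversary. We give an algorithm whose regret is governed by the reward sequence itself. With probability $1-\delta$, the regret is $O(\sqrt{vT\ln(k/\delta)}+k\ln(k/\delta))$, where $v\in[1,k]$ bounds a weighted average number of arms that have stayed close to the leader. The algorithm does not know $v$, and the bound holds against adaptive adversaries, which answers an open question of Avner et al. A second algorithm achieves such a bound on all time intervals at once, up to logarithmic factors. Finally, we show that the way in which we discount trailing arms is essentially the best possible.

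## 1. Introduction

In a multi-armed bandit problem, a learner repeatedly picks one of $k$ actions and tries to earn nearly as much as the best fixed action. Usually the learner sees only the reward it earns. Avner, Mannor and Shamir (2012), motivated by radios that sense one channel while transmitting on another, let the learner choose the observed action separately.

This freedom does not reduce the worst-case regret, which remains of order $\sqrt{kT}$. The question is therefore on which reward sequences it helps, and by how much. The main theorem of Avner et al. gives a partial answer. Their algorithm has a parameter $\mu\in[1,k]$ and plays from distributions $\mathbf p(t)$. Against an oblivious adversary, its regret is

$$\tilde O\left(\sqrt{\Big(\frac{v^2}{\mu}+\mu+v\Big)T}+\frac{k^2}{\mu}+\frac{k^2}{T^{3/2}}\right),\tag{1}$$

except with probability $\delta+\Pr\big(\frac1T\sum_t\|\mathbf p(t)\|_{1/2}>v\big)$, where $\|\mathbf p\|_{1/2}=(\sum_j\sqrt{p_j})^2$.

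Here $v$ describes a run of one algorithm, and Avner et al. improve on the trivial value $v=k$ only for stochastic rewards. They also point out that this quantity loses its meaning against an adaptive adversary, and they leave that case open.

Our contributions are as follows.

- We define the *contention* of a reward sequence and give a tuning-free algorithm whose regret is bounded in terms of it (Thm. 1). The bound holds with high probability, at all times, against adaptive adversaries.
- When a constant number of good actions is separated from the rest by a constant gap, the regret is $\tilde O(\sqrt T+k)$ (Thm. 2). Avner et al. obtain $\tilde O(\sqrt T+k^{2/3}T^{1/3})$ for i.i.d. rewards, and the later bounds discussed below can be of order $\sqrt{kT}$.
- We obtain a contention bound on every interval simultaneously (Thm. 3). For piecewise stationary rewards with a unique best action in each piece, the regret is polylogarithmic in $T$ (Thm. 4).
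- We prove a lower bound for every prescribed pattern of lags (Thm. 5). It shows that no algorithm can discount a trailing action faster than by the inverse square of its lag (Thm. 6).

All proofs appear in the appendix.

**Related Work.** Rouyer and Seldin (2020) obtained pseudo-regret $O(\sqrt{kT})$ for decoupled bandits, together with a time-independent bound for stochastic rewards. Jin, Liu and Luo (2023) sharpened the latter to $O\big((k\sum_{i:\Delta_i>0}\Delta_i^{-2})^{1/2}+k\big)$, where $\Delta_i$ are the gaps, and allowed corruptions. Kim, Lee and Oh (2026) gave a faster algorithm with bound $O(k/\Delta_{\min})$. These results hold in expectation, and they improve on $\sqrt{kT}$ through a fixed vector of gaps. Query probabilities that decay like the inverse square of an estimated lag are explicit in Kim et al. and implicit in Rouyer and Seldin.

Lu et al. (2024) used one extra query to get expected regret $\sqrt{k|I|}$, up to logarithms, on every interval $I$. This is impossible for standard bandits (Daniely et al., 2015). Yu and Mannor (2009) obtained logarithmic regret for piecewise stationary rewards with side observations, without an adversarial guarantee. Worst-case high-probability lower bounds for standard bandits are due to Gerchinovitz and Lattimore (2016) and Bacchiocchi et al. (2026). Under full information, bounds in terms of the number of leading or effective experts appear in Gofer et al. (2013) and Bilodeau et al. (2023).

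We use several known tools. Our weight update is Prod (Cesa-Bianchi et al., 2007) with multiple learning rates (Gaillard et al., 2014) and sleeping experts (Blum and Mansour, 2007). The step from a second-order bound to constant regret also follows Gaillard et al. Our second algorithm borrows additive weight sharing from Herbster and Warmuth (1998), a window test from Page (1954), and inverse-rank sampling from Abbasi-Yadkori et al. (2018).

## 2. Problem Setting

There are $k\ge2$ actions. In round $t$, the adversary chooses rewards $g_i(t)\in[0,1]$, possibly at random and with knowledge of all earlier rounds. Without seeing them, the learner plays an action $i_t$ and queries an action $j_t$. It earns $g_{i_t}(t)$ and observes only $g_{j_t}(t)$.

Let $r_i(t)=g_i(t)-g_{i_t}(t)$. The regret on an interval $I$ is $R_I=\max_i\sum_{t\in I}r_i(t)$, and we write $R_T=R_{[1,T]}$. The notation $\tilde O$ hides factors polylogarithmic in $k/\delta$.

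The *lag* of action $i$ after round $t$, and its *peak lag* before round $t$, are

$$D_i(t)=\max_j\sum_{s\le t}\big(g_j(s)-g_i(s)\big),\qquad d_i(t)=\max_{0\le s<t}D_i(s).$$

The *contention* at scale $\rho>0$ is

$$N_T(\rho)=\sum_{t=1}^T\sum_{i=1}^k\phi\Big(\frac{d_i(t)}{\rho}\Big),\qquad \phi(z)=\Big(\frac{1+\ln(1+z)}{1+z}\Big)^2 .$$

The function $\phi$ is decreasing, and

$$\phi(0)=1,\qquad \frac1{(1+z)^{2}}\le\phi(z)\le\frac2{1+z},\qquad\int_0^\infty\phi(z)\,dz=5 .$$

Thus $N_T(\rho)/T\le k$ is a weighted count of the actions that have never trailed by much more than $\rho$. It depends only on the rewards. An action that once falls far behind stays discounted, even if it later takes the lead.

Our proofs give a slightly stronger result. If the learner draws $i_t$ from $\mathbf p(t)$, let

$$N^{p}_T(\rho)=\sum_{t=1}^T\sum_{i=1}^k(1-p_i(t))\,\phi\Big(\frac{d_i(t)}{\rho}\Big)\le N_T(\rho).$$

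For an interval $I$, we define $N_I$ and $N_I^p$ in the same way, with all sums and lags started at the first round of $I$.

## 3. Basic Algorithm and Results

Suppose that we aim for regret $\rho$. If an action trails by $d$, we need its cumulative reward only to within about $d+\rho$. Querying it with probability $q$ adds variance $1/q$ per round. Equalizing the relative errors suggests taking $q_i\propto(d_i+\rho)^{-2}$.

There are two obstacles. First, a rarely queried action may return to the front, where our estimate of it is too coarse. We prevent this by measuring each action against the *learner*. Once the learner has built a large lead over an action, it keeps a fixed fraction of that lead. The action can therefore be assigned a *level*, which only increases and determines the accuracy we need.

Second, $\rho$ is unknown, and restarting would discard the leads. We instead maintain a *floor*, which is a minimum level for all actions, and raise it when a variance budget is spent.

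Both of our algorithms draw $i_t\sim\mathbf p(t)$ and $j_t\sim\mathbf q(t)$ independently, and use

$$q_i(t)=\frac13\Big(p_i(t)+\frac1k+u_i(t)\Big),\qquad \tilde r_i(t)=\frac{g_{j_t}(t)}{q_{j_t}(t)}\big(\mathbf 1_{j_t=i}-p_{j_t}(t)\big).\tag{2}$$

Here $\mathbf u(t)$ is a distribution specified by the algorithm, and $\tilde r_i(t)$ estimates $r_i(t)$.

---

**Algorithm 1: Decoupled Algorithm with Levels**

**Input:** $\delta\in(0,1)$, and optionally $b_0\ge100k\ln(6k/\delta)$. By default, equality holds.

For $n\ge0$, let $\pi_n=\frac1{k(n+1)(n+2)}$, $\ \ell_n=\ln\frac{3}{\delta\pi_n}$, $\ b_n=2^nb_0$ and $\eta_n=16\ell_n/b_n$.

Set the floor $m=0$ and the counter $Z=0$. For each $i$, set the level $n_i=0$, the estimated lead $x_i=0$ and the weight $w_i=\pi_0$.

For $t=1,2,\dots$:

1. Let $p_i\propto\eta_{n_i}w_i$.
2. Let $h_i=(1-p_i)(n_i-m+1)^2\,4^{m-n_i}$, $\ H=\sum_ih_i$ and $u_i=h_i/H$.
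3. Play, query and compute $\tilde r_i$ according to (2).
4. For each $i$, set $w_i\leftarrow w_i(1+\eta_{n_i}\tilde r_i)$ and $x_i\leftarrow x_i-\tilde r_i$.
5. Set $Z\leftarrow Z+H$. If $Z>2^{-15}b_m^2/\ell_m$, set $m\leftarrow m+1$ and $Z\leftarrow0$.
6. For each $i$ with $x_i>b_{n_i}$ or $n_i<m$, set $n_i\leftarrow n_i+1$ and then $w_i\leftarrow\pi_{n_i}$.

---

Each round takes $O(k)$ time. For $\rho\ge b_0$, write

$$\ell(\rho)=\ell_{\lfloor\log_2(\rho/b_0)\rfloor}=O\big(\ln(k/\delta)+\ln\ln(e\rho/b_0)\big).$$

**Theorem 1.** *Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies the following for all $T\ge1$ and all $\rho\ge b_0$:*

$$\rho^2\ge2^{21}\,\ell(\rho)\,N^p_T(\rho)\quad\Longrightarrow\quad R_T\le\rho .$$

*In particular, this holds with $N_T(\rho)$ in place of $N_T^p(\rho)$.*

The statement concerns the rewards that actually occurred, so $\rho$ may be chosen in hindsight. This is what makes it meaningful against an adaptive adversary.

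If $T$ is known, we may take $b_0=\max\{100k\ell_0,\sqrt T\}$, which removes the iterated logarithm. For a universal constant $C$, the conclusion becomes

$$\rho\ge b_0\ \text{ and }\ \rho^2\ge C\ln(k/\delta)\,N_T(\rho)\quad\Longrightarrow\quad\max_{t\le T}R_t\le\rho.\tag{3}$$

In other words, for every $v\ge1$, the regret is

$$O\Big(\sqrt{vT\ln(k/\delta)}+k\ln(k/\delta)\Big)$$

whenever the contention at that scale is at most $vT$. The choice $v=k$ is always valid. Since $R_T\le T$, it gives the usual $O(\sqrt{kT\ln(k/\delta)})$.

For an example with no stochastic structure, suppose that action $i$ behaves arbitrarily until round $\tau_i$, and that $d_i(t)\ge\Delta(t-\tau_i)$ afterwards, for some $\Delta\in(0,1]$. Then $N_T(\rho)\le\sum_i\tau_i+5k\rho/\Delta$. If $\tau_i=\lceil T/i\rceil$, the regret is $\tilde O(\sqrt T+k/\Delta)$.

The quantity $v$ in (1) is defined differently from ours. The next result compares the two guarantees directly.

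**Proposition 1.** *Fix a reward sequence. Run the algorithm of Avner et al. with any $\mu$ allowed by their Theorem 1, and let*

$$v=\mathbb E\Big[\frac1T\sum_t\|\mathbf p(t)\|_{1/2}\Big],\qquad U=\sqrt{(v^2/\mu+\mu+v)T}+k^2/\mu .$$

*If its expected regret is at least $-U$ at every time $t\le T$, then the premise of (3) holds for some $\rho=\tilde O(U)$.*

So Algorithm 1 matches (1), evaluated at the mean of their statistic, without being given $\mu$. The proviso excludes only sequences on which their algorithm is, at some time, far ahead of every fixed action. We claim no comparison on those sequences.

We next show that the improvement can be polynomial. Say that the rewards satisfy the *gap condition* on an interval if there are a fixed set $G$ of actions, an action $i^*\in G$ and numbers $\Delta_i>0$ such that, throughout the interval,

$$\mathbb E\big[g_{i^*}(t)-g_i(t)\mid\text{rounds before }t\big]\ge\Delta_i\qquad\text{for all }i\notin G .$$

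Nothing is assumed about the other actions in $G$. Let $\Gamma=\sum_{i\notin G}1/\Delta_i$.

**Theorem 2.** *Suppose that the gap condition holds on $[1,T]$. With probability at least $1-2\delta$, Algorithm 1 with the default $b_0$ satisfies*

$$R_T=O\Big(\sqrt{(|G|-1)\,TL}+\Gamma L\Big),\qquad L=\ln\frac k\delta+\ln\ln\big(e+(|G|-1)T+\Gamma\big).$$

*If $|G|\ge2$ and $b_0$ is chosen as in (3), the bound holds with $L=\ln(k/\delta)$.*

For constant $|G|$ and constant gaps, the $\sqrt T$ regime now starts at $T\approx k^2$, rather than at $T\approx k^4$ as in Avner et al.

To compare with later work, take i.i.d. rewards with $T=k^2$, one gap equal to $T^{-1/2}$, and all other gaps constant. Avner et al. give $\tilde O(k^{4/3})$, Jin et al. give $O(k^{3/2})$, and Thm. 2 gives $O(k\ln(k/\delta))$.

When $|G|=1$, our bound does not depend on $T$, and $\Gamma\le(k\sum_{i\notin G}\Delta_i^{-2})^{1/2}$. It does carry the factor $L$, which the pseudo-regret bounds do not.

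## 4. Decoupling Helps on Every Time Interval

When the best action changes, we want the regret on each interval to depend on the contention within that interval. Levels that only increase are then unsuitable, because a new interval may start at any time.

For each radius $b_n$, we instead order the actions by how recently they lost $b_n$ to the learner. Whatever the starting time of an interval, the actions that have suffered no such loss since that time form a prefix of this order. Querying by inverse rank therefore serves all starting times at once.

---

**Algorithm 2: Decoupled Algorithm for All Intervals**

**Input:** $T\ge2$ and $\delta\in(0,1)$.

Let $M=\lceil\log_2T\rceil$, $\ \kappa=\sum_{j=1}^k1/j$, $\ \pi=1/(kMT)$ and $\ell=\ln\frac3{\delta\pi}$.

For $0\le n<M$, let $b_n=2^n\cdot100k\ell$ and $\eta_n=16\ell/b_n$. Set $w_{i,n}=\pi$ for all $i,n$.

For $t=1,\dots,T$:

1. Let $p_i\propto\sum_n\eta_nw_{i,n}$.
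2. Let $\tau_{i,n}$ be the latest starting round of an interval $J\subseteq[1,t-1]$ with $\sum_{s\in J}\tilde r_i(s)<-b_n$. If there is none, let $\tau_{i,n}=0$.
3. For each $n$, sort the actions by increasing $\tau_{i,n}$, breaking ties by index. Let $\mathrm{rk}_{i,n}$ be the position of $i$.
4. Let $u_i=\frac1{M\kappa}\sum_n1/\mathrm{rk}_{i,n}$. Play, query and compute $\tilde r_i$ according to (2).
5. For all $i,n$, set $w_{i,n}\leftarrow w_{i,n}(1+\eta_n\tilde r_i)+\pi$.

---

Let $\Lambda=M\kappa\ell=O(\ln T\,\ln k\,\ln(kT/\delta))$.

**Theorem 3.** *Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 2 satisfies the following for all intervals $I\subseteq[1,T]$ and all $\rho\ge100k\ell$:*

$$\rho^2\ge2^{17}\Lambda\,N^p_I(\rho)\quad\Longrightarrow\quad R_I\le\rho .$$

Using $N_I^p\le k|I|$ gives a high-probability version of the bound of Lu et al. In general, $k$ in the leading term is replaced by the average number of actions in contention on $I$.

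**Theorem 4.** *Fix a partition of $[1,T]$ into intervals $I_1,\dots,I_S$, unknown to the learner. Suppose that the gap condition holds on each $I_s$, with parameters $G^s$ and $\Gamma_s$. With probability at least $1-2\delta$, Algorithm 2 satisfies*

$$\sum_{s=1}^SR_{I_s}=O\left(\sum_{s=1}^S\Big(\sqrt{(|G^s|-1)\,|I_s|\,\Lambda}+\Gamma_s\Lambda\Big)\right).$$

Avner et al. (2012, Theorem 5) give a random instance with $S=2$, unique best actions and gaps of at least $1/5$. On it, every standard bandit algorithm has expected regret $\Omega(\sqrt{kT})$ once $T/k$ exceeds a constant. Their decoupled bound for this instance is $\sqrt T+k^{2/3}T^{1/3}$, up to logarithms. Thm. 4 gives $O(k\Lambda)$.

## 5. The Necessity of Inverse-Square Weights

Under full information, an action that is far behind costs almost nothing. Here it must still be watched, since it could be catching up. We show that contention measures this cost essentially correctly.

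A *profile* is an array $a_i(t)$, for $i\le k$ and $t\le T$, such that

$$a_1(t)=0,\qquad a_i(1)=0,\qquad 0\le a_i(t+1)-a_i(t)\le\tfrac14 .$$

A reward sequence *obeys* the profile if $d_i(t)\ge a_i(t)$ for all $i$ and $t$. Let

$$Q(\rho)=\max_{t\le T}\ t\sum_{i=1}^k\Big(1+\frac{a_i(t)}\rho\Big)^{-2}.$$

**Theorem 5.** *Fix a profile and $\delta\le1/256$, and let $\lambda=\ln(1/\delta)$. Suppose that*

$$\rho\ge\max\{\sqrt{T\lambda},\,k\lambda\}\qquad\text{and}\qquad\rho^2\le10^{-4}\lambda\,Q(\rho).$$

*For every decoupled algorithm, even one that knows the profile, there are a fixed reward sequence obeying the profile and a time $t\le T$ such that $\Pr(R_t\ge\rho)\ge\delta$.*

For $\rho\ge1$, every sequence obeying the profile satisfies

$$N_T(\rho)\le(1+\ln T)^2\sum_{t\le T}\frac{Q(\rho)}t\le(1+\ln T)^3Q(\rho).$$

Take $\delta\le\min\{1/k,1/256\}$, and take $\rho$ above the thresholds in (3) and Thm. 5. Up to constants, the condition $\rho^2\ge\lambda Q(\rho)$ is then necessary for guaranteeing regret below $\rho$. The same condition with an extra factor $\ln^3T$ is sufficient, without knowledge of the profile.

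For some profiles the bounds match up to constants. Let $a_i(t)=(t-\tau)_+/4$ for $2\le i\le k'$, where $\tau\le T$ is a positive integer, and let $a_i(t)=(t-1)/4$ for $i>k'$. Then $Q(\rho)\ge k'\tau$ and $N_T(\rho)\le T+k'\tau+21k\rho$. Once $k'\tau$ exceeds a constant multiple of $T+k^2\lambda$, the best guarantee on $\max_tR_t$ at confidence $1-\delta$ is $\Theta(\sqrt{k'\tau\lambda})$. Algorithm 1 attains it.

Thm. 5 also determines the decay of $\phi$, up to its logarithmic numerator.

**Theorem 6.** *Let $\psi:[0,\infty)\to[0,1]$ be nonincreasing, with $\psi(z)=o(z^{-2})$. No algorithm satisfies Thm. 1 with $\psi$ in place of $\phi$, whatever the numerical constants. This remains true for oblivious adversaries.*

## 6. Discussion

We have bounded the regret of decoupled bandits by a quantity that can be read off the reward sequence. The bound needs no stochastic model, survives adaptive adversaries and extends to all intervals. We have not optimized the constants, which are large, and we have not evaluated the algorithms empirically.

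Some questions remain. The necessary and sufficient conditions of Sec. 5 differ by a factor $\ln^3T$. Since $Q(\rho)/\rho^2$ can be nearly constant over a wide range of $\rho$, the resulting regret values can differ by more than this for some profiles. It would be interesting to close the gap between the conditions. We also do not know whether the factor $\ln k$ in (3) is needed for constant $\delta$ and an oblivious adversary.

## A. Appendix

We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^y$ with probability at most $e^{-y}$.

### A.1. Proof of Thm. 1

We start with a lemma that covers both algorithms. Consider a countable family of weights, indexed by $f$. Weight $f$ belongs to an action $i(f)$. It has a rate $\eta_f\le1/(6k)$ and an initial value $\pi_f>0$, where $\sum_f\pi_f\le1$.

Weight $f$ is active during an interval $J_f$, and whether $t\in J_f$ is determined before round $t$. In each round, the set of active weights is finite and nonempty. The learner takes $p_i$ proportional to the sum of $\eta_fw_f$ over the active weights of action $i$, and it follows (2). It then multiplies each active $w_f$ by $1+\eta_f\tilde r_{i(f)}$. Define

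$$\ell_f=\ln\frac3{\delta\pi_f},\qquad b_f=\frac{16\ell_f}{\eta_f},\qquad\sigma_i(t)=\frac{1-p_i(t)}{q_i(t)} .$$

**Lemma 1.** *With probability at least $1-\delta$, the following holds for every $f$, with $i=i(f)$, and every finite initial segment $J$ of $J_f$. If $\sum_{t\in J}\sigma_i(t)\le b_f^2/(1280\,\ell_f)$, then*

$$\sum_{t\in J}\tilde r_i(t)\le\frac{3b_f}{16}\qquad\text{and}\qquad\Big|\sum_{t\in J}\big(\tilde r_i(t)-r_i(t)\big)\Big|\le\frac{b_f}8.\tag{4}$$

*Proof.* Let $\mathbb E_t$ denote expectation given the earlier rounds and the rewards of round $t$. Since $q_j\ge p_j/3$ and $q_j\ge1/(3k)$, we have $-3\le\tilde r_i\le3k$. Moreover, $\mathbb E_t\tilde r_i=\mathbb E_tr_i$, and

$$\mathbb E_t\tilde r_i^2\le\frac{(1-p_i)^2}{q_i}+\sum_{j\ne i}\frac{p_j^2}{q_j}\le4\sigma_i,\qquad\mathbb E_tr_i^2\le1-p_i\le\sigma_i .$$

As $i_t$ and $j_t$ are drawn independently, $\mathbb E_t(\tilde r_i-r_i)^2\le5\sigma_i$.

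Write $\eta=\eta_f$, and let $\xi_t$ be one of the three quantities $\eta(\tilde r_i-r_i)$, $-\eta(\tilde r_i-r_i)$ and $\eta^2\tilde r_i^2$. In each case,

$$\mathbb E_te^{\xi_t}\le e^{5\eta^2\sigma_i(t)}.$$

For the first two, this follows from $e^z\le1+z+z^2$ for $z\le1$. For the third, it follows from $e^z\le1+5z/4$ on $[0,1/4]$.

Apply Ville's inequality to $\exp\sum_{s\le t,\,s\in J_f}(\xi_s-5\eta^2\sigma_i(s))$, for each $f$ and each of the three choices. Outside an event of probability $\sum_f3e^{-\ell_f}\le\delta$, every initial segment $J$ satisfies

$$\sum_{t\in J}\xi_t\le\ell_f+5\eta^2\sum_{t\in J}\sigma_i(t).$$

Under the hypothesis on $J$, the right side is at most $2\ell_f$. Since $\ell_f/\eta=b_f/16$, this proves the second inequality in (4).

For the first inequality, note that $\sum_ip_i\tilde r_i=0$, so the update preserves the sum of all weights. The weights stay positive, and hence each is at most $1$. Using $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, we get

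$$\eta\sum_{t\in J}\tilde r_i(t)\le\ln\frac1{\pi_f}+\eta^2\sum_{t\in J}\tilde r_i(t)^2\le3\ell_f.\qquad\square$$

Algorithm 1 fits this framework with $f=(i,n)$, where the weight is active while action $i$ has level $n$. Indeed, $\sum_{i,n}\pi_n=1$. Also, $\ell_0>2$ and $\ell_{n+1}\le\ell_n+\ln3\le2\ell_n$. Hence $b_n\ge100k\ell_n$ and $\eta_n\le1/(6k)$ for all $n$.

Let $n_i(t)$, $m(t)$, $h_i(t)$ and $H(t)$ be the values used in round $t$. Let $x_i(t)=-\sum_{s\le t}\tilde r_i(s)$. Levels and floor never decrease, and $x_i$ increases by at most $3\le b_0$ per round. Step 6 of the algorithm therefore ensures that

$$n_i(t)\ge m(t),\qquad x_i(s)\le b_{n_i(t)}\quad\text{for all }s<t.\tag{5}$$

**The variance condition always holds.** We have $H(t)\le k\le2^{-15}b_m^2/\ell_m$ for every $m$. By step 5, the sum of $H(t)$ over the rounds with floor $m$ is therefore at most $2^{-14}b_m^2/\ell_m$. In such a round, an action $i$ of level $n$ has $q_i\ge h_i/(3H)$, so

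$$\sigma_i(t)\le\frac{3\cdot4^{n-m}H(t)}{(n-m+1)^2}.$$

Furthermore, $\ell_n\le\ell_m+2\ln(n-m+1)\le\ell_m\big(1+\ln(n-m+1)\big)$. Summing over the floors $m\le n$ gives

$$\sum_{t:\,n_i(t)=n}\sigma_i(t)\le\frac{3\,b_n^2}{2^{14}\,\ell_n}\sum_{j\ge1}\frac{1+\ln j}{j^2}\le\frac{9\,b_n^2}{2^{14}\,\ell_n}\le\frac{b_n^2}{1280\,\ell_n}.$$

From now on we work on the event of Lemma 1. Thus (4) holds for every initial segment of the time that any action spends at any level.

**The floor bounds the regret.** Fix $i$ and $t$, and let $n=n_i(t)$. Summing (4) over the levels up to $n$ gives

$$\Big|x_i(t)+\sum_{s\le t}r_i(s)\Big|\le\frac{b_n}4,\qquad\sum_{s\le t}r_i(s)\le\frac{5b_n}8.\tag{6}$$

Suppose that $n>m(t)$. Then the floor did not cause the promotion of $i$ to level $n$, so $x_i>b_n/2$ at that moment. By (4), $x_i(t)\ge b_n/2-3b_n/16$. The first inequality in (6) then gives $\sum_{s\le t}r_i(s)\le-b_n/16<0$.

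So only actions at the floor can have positive regret, and (6) gives

$$R_t\le\tfrac58\,b_{m(t)}\qquad\text{for all }t.\tag{7}$$

**The levels bound the peak lags.** For $s<t$, combining (5), (6) and (7) yields

$$D_i(s)=R_s-\sum_{s'\le s}r_i(s')\le\tfrac58b_{m(t)}+b_{n_i(t)}+\tfrac14b_{n_i(t)} .$$

Therefore

$$d_i(t)\le2b_{n_i(t)}.\tag{8}$$

**The contention bounds the floor.** Let $T$ and $\rho$ satisfy the premise of the theorem. Choose $m$ with $b_m\le\rho<2b_m$, so that $\ell(\rho)=\ell_m$.

For every integer $j\ge0$,

$$(j+1)^24^{-j}\le16\,\phi(2^{j+1}).$$

For $j=0$, this follows from $\phi(2)\ge1/9$. For $j\ge1$, use $1+2^{j+1}\le\frac52\,2^j$ and $\ln(1+2^{j+1})\ge\frac58(j+1)$.

Consider a round with floor $m$, and put $j=n_i(t)-m$. By (8), $d_i(t)/\rho\le2^{j+1}$. Hence

$$h_i(t)\le16\,(1-p_i(t))\,\phi(d_i(t)/\rho).$$

Summing over the actions and over these rounds,

$$\sum_{t\le T:\,m(t)=m}H(t)\le16N_T^p(\rho)\le2^{-17}\rho^2/\ell_m<2^{-15}b_m^2/\ell_m .$$

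Thus the floor does not rise above $m$ by time $T$. By (7), $R_T\le\rho$. $\square$

**Derivation of (3).** Let $m^*$ be the least $m$ with $4^m\ge2^{21}k\ell_m$. Then $m^*=O(\ln k+\ln\ell_0)$, so $\ell_{m^*}=O(\ln(k/\delta))$. Since $b_0^2\ge T$ and $N_t\le kT$, the premise of Thm. 1 holds at $b_{m^*}$ for all $t\le T$. This covers every $\rho\ge b_{m^*}$. For smaller $\rho$, use $\ell(\rho)\le\ell_{m^*}$ and $N_t(\rho)\le N_T(\rho)$. $\square$

### A.2. Proof of Proposition 1

In this subsection, $\mathbf p$, $\mathbf q$, $i_t$ and $j_t$ refer to the algorithm of Avner et al. Its parameters are

$$\eta=1/\sqrt{\mu T},\qquad\beta=2\eta\sqrt{6\ln(3k/\delta)},\qquad\gamma=\eta^2(1+\beta)^2k^2,$$

and their theorem assumes $(1+\beta)^2\le2$. The algorithm queries with $q_j\propto\sqrt{p_j}$ and uses the estimates $\hat g_j=(g_j\mathbf 1_{j_t=j}+\beta)/q_j$.

If $\gamma>1/2$, then $U>T/4$. Since also $U\ge k$, we have $U^2\ge kT/4$, and the claim follows from $N_T\le kT$. So assume that $\gamma\le1/2$.

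The exponential-weights inequality in their Appendix A.1 holds pathwise for every prefix of the rounds. It states that

$$\sum_{s\le t}\hat g_i(s)\le\frac{\ln k}\eta+\frac1{1-\gamma}\sum_{s\le t}\sum_jp_j(s)\big(\hat g_j(s)+\eta\,\hat g_j(s)^2\big).$$

We take expectations. Given the past, $\sum_jp_j\hat g_j$ has mean $\sum_jp_jg_j+\beta\|\mathbf p\|_{1/2}$. The mean of $\sum_jp_j\hat g_j^2$ is at most $2(1+\beta^2k)\|\mathbf p\|_{1/2}$. We have $\beta^2k=\tilde O(1)$, because $\eta k\le1$, and we have $\gamma T\le2k^2/\mu$. The right side therefore has expectation at most $\mathbb E\sum_{s\le t}g_{i_s}(s)+\tilde O(U)$.

Let $\bar q_i(t)=\frac1t\sum_{s\le t}\mathbb Eq_i(s)$. By Jensen's inequality, the left side has expectation at least $\sum_{s\le t}g_i(s)+\beta t/\bar q_i(t)$. The hypothesis on the expected regret now gives

$$\frac{\beta t}{\bar q_i(t)}\le D_i(t)+U'\qquad\text{for all }i\text{ and }t\le T,$$

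for some $U'=\tilde O(U)$. We may assume that $U'\ge\beta T$.

Let $\rho\ge U'$. Since $\phi(z)\le2/(1+z)$, we get $\phi(d_i(t+1)/\rho)\le2\rho\,\bar q_i(t)/(\beta t)$. The numbers $\bar q_i(t)$ sum to $1$ over $i$, and $T\le2\rho/\beta$. Hence

$$N_T(\rho)\le k+\int_0^{2\rho/\beta}\min\Big\{k,\frac{2\rho}{\beta t}\Big\}\,dt=k+\frac{2\rho}\beta(1+\ln k).$$

Each of $1/\beta$, $k$ and $\sqrt T$ is at most $U$. So the premise of (3) holds for some $\rho=\tilde O(U)$. $\square$

### A.3. Proof of Thm. 2

**Lemma 2.** *Suppose that the gap condition holds on a fixed interval $I$ that starts at round $s$. Fix $\rho\ge\max\{1,\Gamma\ln(k/\delta)\}$. With probability at least $1-\delta$, every $t\in I$ with $R_{[s,t-1]}\le\rho$ satisfies*

$$N^p_{[s,t]}(\rho)\le2(|G|-1)|I|+20\rho\,\Gamma .$$

*Proof.* Renumber the rounds so that $s=1$. For $i\notin G$, Hoeffding's lemma shows that

$$\exp\sum_{t'\le t}\Big(\frac{\Delta_i^2}2-\Delta_i\big(g_{i^*}(t')-g_i(t')\big)\Big)$$

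is a supermartingale. Except with probability $\delta/k$, we therefore have, for all $t\in I$,

$$D_i(t)\ge\frac{\Delta_it}2-\frac{\ln(k/\delta)}{\Delta_i}\ge\frac{\Delta_it}2-\rho .$$

The contribution of action $i$ to the contention is then at most

$$1+\frac{2\rho}{\Delta_i}\Big(1+\int_0^\infty\phi\Big)\le\frac{13\rho}{\Delta_i}.$$

If $|G|\ge2$, the actions in $G$ contribute at most $|G||I|\le2(|G|-1)|I|$, and we are done.

Now let $G=\{i^*\}$, and put $\Delta=\min_{i\notin G}\Delta_i$. Given the earlier rounds, $r_{i^*}(t)$ has mean at least $\Delta(1-p_{i^*}(t))$ and second moment at most $1-p_{i^*}(t)$. By $e^z\le1+z+z^2$, the process

$$\exp\sum_{t'\le t}\Big(\frac{\Delta^2}4\big(1-p_{i^*}(t')\big)-\frac\Delta2r_{i^*}(t')\Big)$$

is a supermartingale. Except with probability $\delta/k$, every $t$ with $R_{t-1}\le\rho$ therefore satisfies

$$\sum_{t'\le t}\big(1-p_{i^*}(t')\big)\le1+\frac{2\rho}\Delta+\frac{4\ln(k/\delta)}{\Delta^2}\le7\rho\,\Gamma .$$

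This bounds the contribution of $i^*$. A union bound over at most $k$ events completes the proof. $\square$

To prove the theorem, let $B=(|G|-1)T$ and $\rho=C\big(\sqrt{BL}+(\Gamma+k)L\big)$. Then $\ell(\rho)=O(L+\ln\ln C)$. For a large enough universal constant $C$, we therefore have $\rho\ge\max\{b_0,\Gamma\ln(k/\delta)\}$ and

$$\rho^2\ge2^{21}\ell(\rho)\,(2B+20\rho\Gamma).$$

Work on the events of Thm. 1 and Lemma 2. If $R_{t-1}\le\rho$, then Lemma 2 verifies the premise of Thm. 1 at time $t$, so $R_t\le\rho$. Since $R_0=0$, induction gives $R_T\le\rho$.

The term $kL$ can be dropped, because $k\le2(|G|-1+\Gamma)$, $R_T\le T$ and $\min\{T,(|G|-1)L\}\le\sqrt{BL}$.

Finally, when $|G|\ge2$, the proof of Lemma 2 bounds $N_T(\rho)$ itself. The last claim of the theorem then follows from (3). $\square$

### A.4. Proof of Thm. 3

Algorithm 2 fits Lemma 1 with one weight for each triple $(i,n,s)$, where $s\le T$. This weight has initial value $\pi$ and rate $\eta_n$, and it is active on $[s,T]$. The variable $w_{i,n}$ is the sum of the corresponding active weights.

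We work on the event of Lemma 1. Thus (4) holds, with $b_f=b_n$, for every action $i$ and every interval $J$ such that $\sum_{t\in J}\sigma_i(t)\le b_n^2/(1280\ell)$.

Fix $I$ and $\rho$ satisfying the premise of the theorem. Let $s$ be the first round of $I$, and measure all lags from $s$. We may assume that $\rho<T$. Since $b_{M-1}\ge3T$, there is an $m<M$ with $b_m\le\rho<2b_m$.

For $t\in I$, let $A_n(t)$ be the set of actions with $\tau_{i,n}<s$ in round $t$. Equivalently,

$$A_n(t)=\Big\{i:\ \sum_{t'\in J}\tilde r_i(t')\ge-b_n\ \text{ for every interval }J\subseteq[s,t-1]\Big\}.$$

These sets shrink with $t$ and grow with $n$. The set $A_{M-1}(t)$ contains all actions, because $\tilde r_i\ge-3$.

The members of $A_n(t)$ occupy the first $|A_n(t)|$ positions of the $n$th order. Hence, for $i\in A_n(t)$,

$$\sigma_i(t)\le3M\kappa\,|A_n(t)|\,(1-p_i(t))\le6M\kappa\sum_{j\in A_n(t)}(1-p_j(t)).\tag{9}$$

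The last step is clear if $|A_n(t)|=1$. Otherwise, the sum is at least $|A_n(t)|-1\ge|A_n(t)|/2$.

We prove by induction on $t\in I$ that

$$d_i(t)\le2b_n\qquad\text{for all }n\ge m\text{ and }i\in A_n(t).\tag{10}$$

Along the way, we show that $R_{[s,t]}\le5b_m/16\le\rho$, which proves the theorem. For $t=s$, all peak lags are zero. Assume that (10) holds for all rounds in $[s,t]$.

**Variance.** Let $n\ge m$ and $t'\in[s,t]$. Since $\rho<2b_n$, every $j\in A_n(t')$ satisfies

$$\phi(d_j(t')/\rho)\ge(1+2b_n/\rho)^{-2}\ge\frac{\rho^2}{16b_n^2}.$$

An action $i\in A_n(t)$ belongs to all of these sets $A_n(t')$. So (9) gives

$$\sum_{t'=s}^t\sigma_i(t')\le\frac{96M\kappa\,b_n^2\,N^p_I(\rho)}{\rho^2}\le\frac{96\,b_n^2}{2^{17}\ell}\le\frac{b_n^2}{1280\,\ell}.$$

Therefore (4) applies, with $b_f=b_n$, to each $i\in A_n(t)$ on every subinterval of $[s,t]$.

**Regret.** Given an action $i$, let $n\ge m$ be minimal with $i\in A_n(t)$. If $n=m$, then (4) gives $\sum_{t'=s}^tr_i(t')\le5b_m/16$.

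If $n>m$, then $\tilde r_i$ sums to less than $-b_n/2$ on some subinterval of $[s,t-1]$. Apply the first inequality in (4) to the two remaining pieces of $[s,t]$, and the second inequality to all of $[s,t]$. This gives

$$\sum_{t'=s}^tr_i(t')<-\frac{b_n}2+2\cdot\frac{3b_n}{16}+\frac{b_n}8=0 .$$

Hence $R_{[s,t]}\le5b_m/16$.

**Lags.** Suppose that $t+1\in I$, and let $n\ge m$ and $i\in A_n(t+1)\subseteq A_n(t)$. Then $\sum_{t'=s}^t\tilde r_i(t')\ge-b_n$, so

$$D_i(t)=R_{[s,t]}-\sum_{t'=s}^tr_i(t')\le\frac{5b_m}{16}+b_n+\frac{b_n}8\le2b_n .$$

Since $d_i(t+1)=\max\{d_i(t),D_i(t)\}$, this proves (10) for $t+1$. $\square$

### A.5. Proof of Thm. 4

For a large enough universal constant $C$, let

$$\rho_s=C\Big(\sqrt{(|G^s|-1)|I_s|\Lambda}+(\Gamma_s+k)\Lambda\Big).$$

Apply Lemma 2 to each $I_s$ with $\delta/S$ in place of $\delta$. This is allowed because $\ln(kS/\delta)\le\Lambda$. The induction of Sec. A.3, with Thm. 3 in place of Thm. 1, gives $R_{I_s}\le\rho_s$ for all $s$ with probability at least $1-2\delta$. We drop the term $k\Lambda$ as in that section and sum over $s$. $\square$

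### A.6. Proof of Thm. 5

We use a change of measure, as in Gerchinovitz and Lattimore (2016), with a different bias for each action.

Let $t_0$ attain the maximum in $Q(\rho)$. Put $\alpha_i=a_i(t_0)$ and $n=\lfloor(t_0-1)/3\rfloor$. The hypotheses give $\rho^2\le10^{-4}\lambda kt_0\le10^{-4}\rho t_0$. Hence $t_0\ge10^4$ and $n\ge t_0/4\ge\alpha_i$. They also give

$$\lambda n\sum_i(\alpha_i+\rho)^{-2}\ge2500.\tag{11}$$

**The reward sequences.** There are three stages.

1. In rounds $t\le n$, let $g_i(t)=\min\{1,(t-\alpha_i)_+\}$. After round $t$, action $i$ trails action $1$ by $\min\{t,\alpha_i\}$.
2. In rounds $n<t\le2n$, the rewards are independent Bernoulli variables, specified below.
3. In rounds $t>2n$, action $1$ has reward $1$ and all other actions have reward $0$.

Every such sequence obeys the profile. For $t\le t_0$, we have $d_i(t)\ge\min\{t-1,\alpha_i\}\ge a_i(t)$. For $t>t_0$ and $i\ne1$,

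$$d_i(t)\ge\alpha_i-n+(t-1-2n)\ge\alpha_i+t-t_0\ge a_i(t).$$

**Choosing an action.** Let $P_0$ be the law under which all means in stage 2 equal $1/2$.

Discard the actions with $\alpha_i+\rho>n/32$. Together they contribute at most $32k\lambda/\rho\le32$ to (11). At most one action is played more than $n/2$ times in stage 2 in $P_0$-expectation. Discard it as well; it contributes at most $\lambda n/\rho^2\le1$.

Let $K$ be the set of remaining actions. For $i\in K$, let $\epsilon_i=8(\alpha_i+\rho)/n\le1/4$. By (11),

$$\sum_{i\in K}\epsilon_i^{-2}\ge\frac{2467\,n}{64\,\lambda}\ge\frac{24n}\lambda .$$

Let $\nu_i$ be the $P_0$-expected number of queries to $i$ in stage 2. Since $\sum_i\nu_i=n$, some $i\in K$ has $\nu_i\epsilon_i^2\le\lambda/24$. Fix this action, and let $P_i$ be the law under which its mean in stage 2 is raised to $1/2+\epsilon_i$.

**Change of measure.** By the chain rule, the relative entropy between the laws of the learner's choices and observations under $P_0$ and $P_i$ is

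$$\mathrm{KL}=-\frac{\nu_i}2\ln(1-4\epsilon_i^2)\le4\nu_i\epsilon_i^2\le\frac\lambda6 .$$

Let $E$ be the event that $i$ is played at most $3n/4$ times in stage 2. Markov's inequality gives $P_0(E)\ge1/3$. Data processing gives $\mathrm{KL}\ge P_0(E)\ln(1/P_i(E))-\ln2$. Hence

$$P_i(E)\ge\frac{\sqrt\delta}8\ge2\delta .$$

Under $P_i$, the variables $r_i(t)-\epsilon_i\mathbf 1_{i_t\ne i}$ in stage 2 are centered given the past and $i_t$. Conditionally, each lies in an interval of length $2$. By the Hoeffding–Azuma inequality, their sum is at least $-\sqrt{2n\lambda}\ge-\rho$ with probability at least $1-\delta$.

In stage 1, the sum of $r_i(t)$ is at least $-\alpha_i$. So with $P_i$-probability at least $\delta$,

$$R_{2n}\ge-\alpha_i+\frac{\epsilon_in}4-\rho\ge\rho .$$

The rewards are drawn independently of the learner's randomization. Averaging over them yields a fixed sequence with the same property. $\square$

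### A.7. Proof of Thm. 6

Take $T=k^3$, $\lambda=\ln k$ and $\rho_0=\sqrt{kT\lambda}/200$. Consider the profile with $a_i(t)=\min\{(t-1)/4,\rho_0\}$ for $i\ge2$.

We have $Q(\rho_0)\ge kT/4$, so Thm. 5 applies at $\rho_0$ for large $k$. Every algorithm therefore has $R_t\ge\rho_0$ with probability at least $1/k$, for some $t\le T$ and some sequence obeying the profile.

Let $N^\psi$ denote contention computed with $\psi$, and let $\rho=\rho_0/z$ for some $z>1$. Every sequence obeying the profile has

$$N_t^\psi(\rho)\le T+k(4\rho_0+1)+kT\psi(z).$$

Consequently,

$$\frac{\lambda N^\psi_t(\rho)}{\rho^2}\le40000\,z^2\Big(\psi(z)+\frac1k+\frac{4\rho_0+1}T\Big).$$

The right side can be made arbitrarily small by choosing first $z$ and then $k$ large.

Now take $\delta=1/(2k)$ and the default $b_0$. For large $k$, we have $\rho\ge b_0$ and $\ell(\rho)=O(\lambda)$, with a constant independent of $z$. Thm. 1 with $\psi$ in place of $\phi$ would then give $R_t\le\rho<\rho_0$ with probability at least $1-1/(2k)$. This is a contradiction. $\square$
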